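# A SINGLE STOCHASTIC CONSTRAINT CAN POLYNOMIALLY INCREASE THE NUMBER OF SCENARIOS NEEDED FOR LOCAL INTEGER-ORDERED SIMULATION OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sample-path methods such as R-SPLINE evaluate all candidate solutions on the same scenarios. We ask how many scenarios are needed to find an $\epsilon$-approximate local minimum on an integer lattice, if each scenario may be evaluated at any number of points. We assume light-tailed outputs of scale $\sigma$, at most $D$ neighbors per point, and a feasible starting point whose objective value is within $L\epsilon$ of the infimum. Without stochastic constraints, $O(\sigma^2\epsilon^{-2}\log D)$ scenarios suffice for every $L$. Our main result is that, with one stochastic constraint, every procedure needs $\Omega(\sigma^2\epsilon^{-2}L^{1/8}/\log^{1/4}L)$ scenarios in the worst case. This holds for large $L$ and $\epsilon\le\sigma/4$, on problems with at most $L^2$ binary variables, a known linear objective and a chance constraint. We also give a procedure, not computationally efficient, that needs only $O(\sigma^2\epsilon^{-2}L^{1/3}\log D)$ scenarios for a fixed number of constraints. This improves on the order $\sqrt L$ given by general methods for reusing data. The exact exponent of $L$ remains open.

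## 1 INTRODUCTION

We study simulation optimization (SO) on a subset of the integer lattice, with an objective and constraints that are expectations of simulation output. Algorithms in this setting often aim at a local minimum. COMPASS (Hong and Nelson 2006) and R-SPLINE (Wang, Pasupathy, and Schmeiser 2013) are standard examples when the feasible region is known. R-SPLINE fixes a set of scenarios (common random numbers), runs a local search on their average, and repeats with more scenarios. Nagaraj and Pasupathy (2013) added stochastic constraints by estimating and relaxing them, and gave conditions for the asymptotic guarantees to carry over. They left open how the method behaves at finite sample sizes, and how to choose the relaxation when constraints bind.

A more basic question lies behind both. Do stochastic constraints make local solutions statistically harder to find, or would the right relaxation remove the difference? We show that they are harder, for every procedure. Let $\epsilon$ be the tolerance, $\sigma$ the noise scale, $D$ the neighborhood size, and $L\epsilon$ a bound on how far the objective can fall from a feasible start. Under a light-tail condition (Assumption 1), the worst-case number of scenarios needed for success probability $3/4$ satisfies the following bounds.

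| Setting | Scenarios, in units of $\sigma^2/\epsilon^2$ | Result |
|---|---|---|
| No stochastic constraints | $O(\log D)$ | Theorem 1 |
| $c\ge1$ stochastic constraints | $O(L^{1/3}\log D\,\log 2c)$ | Theorem 2 |
| One constraint, $D\le L^2$, $L$ large, $\epsilon\le\sigma/4$ | $\Omega(L^{1/8}/\log^{1/4}L)$ | Theorem 3 |

The lower bound covers every rule for relaxing constraints, growing the sample, restarting, or holding scenarios back for validation. Its instances are high-dimensional and built for the proof. All three results count scenarios, which are the scarce resource in trace-driven simulation. They do not count evaluations.

The closest work in SO is cgR-SPLINE (Nagaraj and Pasupathy 2015), which obtains consistency and a sub-exponential rate with binding constraints, and the penalty method of Park and Kim (2015). These results are asymptotic for a fixed problem. Finite-sample theory for sample-average approximation controls all points at once, and so pays a factor $\log|\mathbb X|$ on a domain $\mathbb X$ (Kleywegt, Shapiro, and Homem-de-Mello 2002, Luedtke and Ahmed 2008, Wang and Ahmed 2008). Restricted to the points that a descent can reach, this factor becomes $O(L\log D)$. Cheng, Zheng, Molinaro, and Basu (2026) give sharp scenario counts for *global* integer optimization over a known feasible set. Aldous (1983) and Nguyen, Shameli, Abbasi-Yadkori, Rao, and Kveton (2019) study local search, but count evaluations.

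Our methods owe most to adaptive data analysis. The results of Dwork et al. (2015) and Bassily et al. (2016) let a descent of $L$ steps reuse one sample at a cost of order $\sqrt L$, up to logarithms. That order is optimal in general when every query must be answered accurately (Steinke and Ullman 2015). Theorem 2 uses the stability argument of Bassily et al., and gains by showing that a jump of many steps can be as stable as a single step.

Theorem 3 uses fingerprinting (Bun, Ullman, and Vadhan 2014) and the idea of disabling sample points once they are identified (Hardt and Ullman 2014, Steinke and Ullman 2015). Conjugate priors are used for fingerprinting by Steinke and Ullman (2017). Elder (2016) and Nissim, Stemmer, and Tsfadia (2023) study adversaries who do not know the distribution. These lower bounds do not apply directly here, because a procedure can inspect the whole lattice in advance, skip any step, and stop at any nearly binding point that has no better feasible neighbor.

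Section 2 states the problem and describes the procedure behind Theorem 2. Section 3 proves the three theorems, and Section 4 lists what remains open.

## 2 PROBLEM STATEMENT AND SOLUTION METHOD

Let $\mathbb X\subseteq\mathbb Z^d$ be finite or infinite. Each $x\in\mathbb X$ has a neighborhood $N(x)\subseteq\mathbb X\setminus\{x\}$ of size at most $D$, where $D\ge2$, and $y\in N(x)$ implies $x\in N(y)$. For a random scenario $\xi$, the problem is

$$
\text{minimize } g(x)=\mathrm E\,G(x,\xi)\quad\text{subject to } h_i(x)=\mathrm E\,H_i(x,\xi)\le0,\ \ i=1,\dots,c,\quad x\in\mathbb X .
$$

Write $\mathcal F$ for the feasible region. A point $x$ is an *$\epsilon$-local solution* if

$$
h_i(x)\le\epsilon\ \text{ for all } i,\qquad g(y)\ge g(x)-\epsilon\ \text{ for all } y\in N(x)\cap\mathcal F .
$$

A *procedure with $m$ scenarios* may evaluate $G$ and the $H_i$ at any points on i.i.d. scenarios $\xi_1,\dots,\xi_m$. It learns about the problem only through these outputs, and it may randomize. It knows $\mathbb X$, $N$, $\epsilon$, a starting point $x_0$, and the constants $\sigma$ and $L$ of Assumptions 1 and 2 below. Outputs from the same scenario may be arbitrarily dependent.

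Our method first turns the problem into a search on a tree. A pilot sample gives an estimate $\hat g(x_0)$, and we set targets $u_\ell=\hat g(x_0)+\epsilon-\ell\epsilon/2$. The nodes at depth $\ell\le\Lambda=\lceil2L\rceil+6$ are the walks $v=(x_0,\dots,x_\ell)$ with $x_{j+1}\in N(x_j)$. The children of a walk are its one-step extensions. Define

$$
\phi(v)=\max\{g(x_\ell)-u_\ell,\ h_1(x_\ell),\dots,h_c(x_\ell)\}.
$$

Further scenarios are grouped into *batches* of size $\lceil64\sigma^2\epsilon^{-2}\log(10(c+1))\rceil$. A batch *flags* $v$ if $\phi(v)$, computed from the batch's sample averages, exceeds $\epsilon/4$. By convention the root is never flagged, and nodes at depth $\Lambda$ always are. Let $f(v)$ be the probability of a flag, given the pilot, and let

$$
s(v)=\max\bigl(\{f(v)\}\cup\{1-f(w): w\text{ a child of }v\}\bigr).
$$

Thus $s(v)$ is small when $v$ is rarely flagged and all its children usually are. Given $k$ batches, $\hat f$ denotes the fraction that flag a node, and $\hat s$ is defined from $\hat f$ in the same way.

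Fix an integer $R\ge1$. Let $B(v)$ consist of $v$ and its descendants at most $4R$ levels below it. For $w\in B(v)$ lying $j$ levels below $v$, set $\omega(w)=D^{-2|j-2R|}$ if $j\ge R$, and $\omega(w)=0$ otherwise. Write $[t]=\min\{1,\max\{0,t\}\}$, and put

$$
\chi(w)=[2.5-5\hat f(w)],\qquad p=\lceil2\log_2D\rceil .
$$

**Algorithm 1** Look-ahead walk

**Require:** $k$ batches; look-ahead parameter $R$
**Ensure:** a node of the tree

1. Set $v$ to the root.
2. Let $\hat s^*=\min_{w\in B(v)}\hat s(w)$ and $\vartheta=\frac\pi2[8-10\hat s^*]$.
3. With probability $\sin^2\vartheta$, stop and return a node attaining this minimum.
4. Otherwise replace $v$ by a node $w\in B(v)$ drawn with probability proportional to $\omega(w)\chi(w)^{2p}$, and go to Step 2.

**Remark 1** The weight $\chi^{2p}$ takes the place of a fixed relaxation, and the walk may jump over infeasible points. Each round inspects up to $D^{4R+2}$ nodes, so larger $R$ saves scenarios at the price of evaluations.

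## 3 MAIN RESULTS

Our first assumption is a finite-sample counterpart of the uniform large-deviation conditions of Nagaraj and Pasupathy (2013). It covers sub-Gaussian outputs and suitably scaled indicators of rare events.

**Assumption 1** We have $0<\epsilon\le\sigma$. For every $x$, each variable $Y=G(x,\xi)-g(x)$ or $Y=H_i(x,\xi)-h_i(x)$ satisfies $\mathrm E\,e^{tY}\le e^{t^2\sigma^2}$ for $|t|\le\epsilon/\sigma^2$.

**Assumption 2** The point $x_0$ is feasible, and $g(x_0)-\inf_{\mathbb X}g\le L\epsilon$, where $L\ge1$.

By Chernoff's bound, the average $\bar Y$ of $n$ independent copies of $Y$ satisfies

$$
\Pr\{\bar Y\ge u\},\ \Pr\{\bar Y\le-u\}\ \le\ e^{-nu^2/(4\sigma^2)},\qquad 0\le u\le2\epsilon. \tag{1}
$$

We begin with the baseline. Without stochastic constraints, it is enough to sample from a Gibbs distribution for the sample average $\hat g_m$, as in the exponential mechanism of McSherry and Talwar (2007). Let $|x|$ be the number of neighborhood moves from $x_0$ to $x$, and ignore points that cannot be reached.

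**Theorem 1** Suppose $c=0$, Assumption 1 holds, and $g$ is bounded below. Let $\beta=m\epsilon/(8\sigma^2)$, and draw $X$ with probability proportional to $(2D)^{-|x|}e^{-\beta\hat g_m(x)}$. Then

$$
\Pr\{X\text{ is not an }\epsilon\text{-local solution}\}\le2D^2e^{-m\epsilon^2/(16\sigma^2)} .
$$

*Proof.* Since $\sum_x(2D)^{-|x|}\le2$, the normalizing constant has finite mean, so $X$ is well defined. Let $\nu(x)$ be the probability distribution proportional to $(2D)^{-|x|}e^{-\beta g(x)}$. Let $A$ be the set of points that are not $\epsilon$-local solutions. Each $x\in A$ has a neighbor $y$ with $\nu(x)\le2De^{-\beta\epsilon}\nu(y)$, and each $y$ arises at most $D$ times. Hence $\nu(A)\le2D^2e^{-\beta\epsilon}$.

Put $\Delta=\hat g_m-g$. Jensen's inequality, applied to the denominator, and then the Cauchy–Schwarz inequality give

$$
\Pr\{X\in A\}=\mathrm E\,\frac{\sum_{x\in A}\nu(x)e^{-\beta\Delta(x)}}{\sum_y\nu(y)e^{-\beta\Delta(y)}}
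\le\sum_{x\in A}\sum_y\nu(x)\nu(y)\,\mathrm E\,e^{\beta\Delta(y)-\beta\Delta(x)}
\le\nu(A)\,e^{4\beta^2\sigma^2/m}.
$$

Substituting $\beta$ proves the bound. ∎

We next analyze Algorithm 1. The first lemma justifies the passage to the tree.

**Lemma 1** Suppose Assumptions 1 and 2 hold and $|\hat g(x_0)-g(x_0)|\le\epsilon$. If $s(v)<0.9$, then the endpoint of $v$ is an $\epsilon$-local solution.

*Proof.* The root has $\phi\le0$, and nodes at depth $\Lambda$ have $\phi\ge\epsilon$. With (1), this shows that at every node $\phi\le0$ implies $f\le0.1$, and $\phi>\epsilon/2$ implies $f\ge0.9$.

So $v$ has depth $\ell<\Lambda$, $\phi(v)\le\epsilon/2$, and $\phi(w)>0$ for every child $w$. Its endpoint $x$ therefore has $h_i(x)\le\epsilon/2$ and $g(x)\le u_\ell+\epsilon/2$. Every feasible $y\in N(x)$ has $g(y)>u_{\ell+1}\ge g(x)-\epsilon$. ∎

The gain over $\sqrt L$ comes from the next lemma. If no solution is in sight, every borderline node has a clearly acceptable child. Borderline nodes then cannot greatly outweigh acceptable ones, however long the jump. Let $Z=\sum_{w\in B(v)}\omega(w)\chi(w)^{2p}$.

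**Lemma 2** Suppose $\hat f(v)\le0.7$ and $\hat s^*>0.7$. Let $A=\{w\in B(v):\hat f(w)\le0.7\}$. Then $Z\ge1$ and $\sum_{w\in A}\omega(w)\le2D^2Z$.

*Proof.* Every $w\in A$ has $\hat s(w)>0.7$, so it has a child with $\hat f<0.3$, and hence with $\chi=1$. Following such children from $v$ for $2R$ levels gives a node with $\omega=\chi=1$. Thus $Z\ge1$.

If $w\in A$ lies $j$ levels below $v$ with $R\le j<4R$, its chosen child contributes at least $\omega(w)/D^2$ to $Z$. Distinct nodes have distinct children, so these $w$ have total $\omega$-weight at most $D^2Z$. The nodes with $j=4R$ have total $\omega$-weight at most $D^{4R}D^{-4R}\le Z$. ∎

Every node visited by the walk has $\hat f<0.5$, and Step 4 is reached only when $\hat s^*>0.7$. So Step 4 is well defined, and the walk stops within $J=\lfloor\Lambda/R\rfloor+1$ rounds. Let $V$ be the value of $v$ when it stops.

**Lemma 3** Let $k\ge5$. Replacing one of the $k$ batches changes the conditional law of $V$, given the batches, by at most $\tau=\sqrt{500J}\,p/k$ in total variation.

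*Proof.* Use primes for the modified sample, so that $|\hat f-\hat f'|\le1/k$. The affinity of two distributions $P,P'$ is $\sum\sqrt{PP'}$. We bound the affinity of one round, started from a node that both walks can visit.

Suppose first that both walks can continue. Define vectors $a=\sqrt\omega\,\chi^p$ and $a'=\sqrt\omega\,\chi'^p$, and put $M=\max(\chi,\chi')$ and $Z^*=\max(Z,Z')$. Both vectors vanish off $A$, and $|\chi^p-\chi'^p|\le(5p/k)M^{p-1}$. Hölder's inequality, Lemma 2 and $D^{2/p}\le2$ give

$$
\sum_A\omega M^{2p-2}\le\Bigl(\sum_A\omega M^{2p}\Bigr)^{1-1/p}\Bigl(\sum_A\omega\Bigr)^{1/p}\le(2Z^*)^{1-1/p}(2D^2Z^*)^{1/p}\le4Z^* .
$$

Hence $\|a-a'\|^2\le100p^2Z^*/k^2$. The unit vectors $\bar a,\bar a'$ in these directions satisfy $\|\bar a-\bar a'\|\le2\|a-a'\|/\sqrt{Z^*}$, so $\langle\bar a,\bar a'\rangle\ge1-200p^2/k^2$. Since $|\vartheta-\vartheta'|\le5\pi/k$ and $p\ge2$, the affinity of the round is

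$$
\sin\vartheta\sin\vartheta'+\cos\vartheta\cos\vartheta'\,\langle\bar a,\bar a'\rangle\ \ge\ \cos(\vartheta-\vartheta')-200p^2/k^2\ \ge\ 1-250p^2/k^2 .
$$

If one walk must stop, the affinity is $\cos(\vartheta-\vartheta')$ and the same bound holds.

By induction on the rounds, the laws of the two trajectories have affinity at least $1-250Jp^2/k^2$. Total variation is at most $\sqrt{2(1-\text{affinity})}$. ∎

**Theorem 2** Suppose Assumptions 1 and 2 hold and $c\ge1$. For every integer $R\ge1$ and $\delta\in(0,1/2]$, there is a procedure that returns an $\epsilon$-local solution with probability at least $1-\delta$ using at most

$$
C\,\frac{\sigma^2}{\epsilon^2}\Bigl(R+\sqrt{L/R}\Bigr)\log D\ \log(2c)\ \log\frac1\delta
$$

scenarios, where $C$ is an absolute constant. For $R=\lceil L^{1/3}\rceil$, the factor in parentheses is $O(L^{1/3})$.

*Proof.* By (1), a pilot of $\lceil4\sigma^2\epsilon^{-2}\log(8/\delta)\rceil$ scenarios meets the condition of Lemma 1 except with probability $\delta/4$. Fix such a pilot.

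Let $\Xi$ be the $k$ batches and $\Xi'$ an independent copy. Let $q(v,\Xi)$ be the maximum of $|\hat f-f|$ over $B(v)$ and the children of its nodes. Let $\Xi^i$ be $\Xi$ with its first $i$ batches taken from $\Xi'$, and put $\Delta_i(v)=q(v,\Xi^{i-1})-q(v,\Xi^i)$. Then $|\Delta_i|\le1/k$.

Swapping the $i$th batches of $\Xi$ and $\Xi'$ preserves their joint law, negates $\Delta_i$, and changes one batch in the input of the walk. Lemma 3 therefore gives $2\,\mathrm E\,\Delta_i(V)\le2\tau/k$. We sum over $i$ and apply Hoeffding's maximal inequality to $\Xi'$, which is independent of $V$:

$$
\mathrm E\,q(V,\Xi)\le\mathrm E\,q(V,\Xi')+\tau\le\sqrt{\frac{\log(2D^{4R+2})}{2k}}+\frac{\sqrt{500J}\,p}{k}.
$$

This is at most $1/40$ for some $k=O((R+\sqrt{L/R})\log D)$. The returned node has $\hat s<0.8$. By Markov's inequality, it has $s<0.85$ with probability at least $1/2$.

Run the walk $r=\lceil\log_2(4/\delta)\rceil$ times on independent batches. Except with probability $\delta/4$, some run returns a node with $s<0.85$. Another $O(\log(rD/\delta))$ batches estimate $s$ within $0.02$ at all $r$ returned nodes, except with probability $\delta/4$. The node with the smallest estimate then has $s<0.89$, and Lemma 1 applies. ∎

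Can the dependence on $L$ be removed, as in Theorem 1, or at least made logarithmic? We now show that it cannot. We construct a new tree and a random instance on it. Each scenario will flag some nodes, and $f(x)$ will again denote the probability that $x$ is flagged, for the given instance. The instance is designed to defeat $k$ scenarios.

**Parameters.** Let $k$ be large, and set

$$
R=4k,\qquad K=14kR,\qquad\gamma=2^{-10},\qquad\theta=40\sqrt{\log k},\qquad\rho=\frac{\gamma}{\theta\sqrt R}.
$$

Let $T$ be the least multiple of $R$ such that

$$
\sqrt T>8Kk\theta/(\gamma\rho). \tag{2}
$$

The tree has depth $\Lambda=RT=O(k^8\log^2k)$. Its levels $1,\dots,\Lambda$ are divided into $R$ consecutive *phases* of length $T$, and also into consecutive *blocks* of length $R$.

**The tree.** The edges entering level $t$ from a given parent correspond to all choices of

- a *sign* $a_t\in\{-1,1\}$;
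- a *bit* $w_t\in\{0,1\}$;
- a *correction* $r_t\in\{-R,\dots,R\}$;
- if $t=iT$ ends phase $i$, an *anchor* $\alpha_i\in\{-\Lambda,\dots,\Lambda\}$.

At a node of depth $\ell$, each finished phase $i$ (one with $iT\le\ell$) has a *report*

$$
\lambda_i=\alpha_i+\sum\{r_t:\ iT<t\le\ell,\ t\equiv i\ (\mathrm{mod}\ R)\}.
$$

Its *age* $e_i$ is $\ell$ minus the last index in this sum, or $\ell-iT$ if the sum is empty. Each report is thus corrected once per block, and $0\le e_i\le R-1$.

The *history* of phase $i$ on a path is the list of signs and anchors in phases $1,\dots,i-1$. A *gate* is a non-leaf node whose depth is a multiple of $R$. A path *clears* a gate if it contains the gate and the whole block that follows it.

**The instance.** For each history $u$, draw $\mu^u\sim N(0,I_T)$. For each gate $v$, draw a *password* uniformly from $\{0,1\}^R$. All these draws are independent.

**A scenario.** For each history $u$, a scenario contains $b^u=\mu^u+\rho z^u$ with $z^u\sim N(0,I_T)$. For each gate $v$ and each string in $\{0,1\}^R$, it contains a *coin*. The coin of the password always accepts, and every other coin accepts with probability $1/2$. The $z^u$ and the coins are independent.

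Along a given path, write $\mu_t,b_t,z_t$ for the coordinates that belong to level $t$, using the history of the phase containing $t$. At a node of depth $\ell$, define the *score* of each finished phase, and the *loss* of each block that has begun, by

$$
S_i=\frac1{\theta\rho\sqrt T}\sum_{t\in\text{phase }i}a_tb_t,\qquad
W_j=\frac1\gamma\sum_{t\in\text{block }j,\ t\le\ell}(a_tb_t)^- ,
$$

where $y^-=\max\{-y,0\}$. Let $S_i^*$ and $W_j^*$ be their means for the given instance. The scenario flags the node unless all four of the following tests are passed.

- **(T1)** $|S_i-\alpha_i|\le K$ for every finished phase $i$.
- **(T2)** $|S_i-\lambda_i|\le1+e_i$ for every finished phase $i$.
- **(T3)** $W_j\le\ell-(j-1)R$ for every block $j$ that has begun.
- **(T4)** At every cleared gate, the coin of the path's next $R$ bits accepts. The bits in an unfinished block form a prefix of its gate's password.

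Informally, (T4) stops a procedure at a gate unless one of its scenarios nearly passes the other tests there. Test (T3) then forces the signs to agree with $\mu$. A procedure can achieve this only by using its scenarios, which inflates their scores, and (T1) disables a scenario whose score is inflated. Test (T2) and the growing tolerances keep local solutions out of reach along the way.

**Lemma 4** Let $k$ be large. Fix an instance and a node $x$ of depth $\ell$ with $f(x)\le3/8$.

(a) All bits on the path to $x$ agree with the passwords. The means $S_i^*$ and $W_j^*$ satisfy (T2) and (T3) with right sides increased by $1/8$.

(b) Suppose also that $x$ is not a leaf, that $|\lambda_i-\alpha_i|\le K/2$ for every finished phase, and that all mean scores in the tree lie in $[-\Lambda,\Lambda]$. Then some child of $x$ has $f\le1/8$.

*Proof.* Each score and loss is a $(1/\theta)$-Lipschitz function of a standard normal vector. Such a function deviates from its mean by more than $y$ with probability at most $2e^{-\theta^2y^2/2}$ (Boucheron, Lugosi, and Massart 2013, Theorem 5.6). For $y=1/8$ this is $2k^{-12.5}$. A node has at most $2\Lambda$ scores and losses. So at any fixed node, all of them are within $1/8$ of their means with probability at least $7/8$.

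This event intersects the event that $x$ is not flagged, which proves the second claim of (a). A wrong bit would give $f(x)\ge1/2$ by (T4), which proves the first.

For (b), choose the edge at level $t=\ell+1$ as follows. Take the next bit of the password, and take $a_t$ with $a_t\mu_t\ge0$. If a report $\lambda_i$ is due for correction, move it to an integer nearest $S_i^*$. By (a), this move is an integer of size at most $R+5/8$, so it is allowed. If level $t$ ends phase $i$, let $\alpha_i$ be an integer nearest $S_i^*$.

At this child, (T4) always holds, and the means pass the other tests with slack at least $1/8$:

- For (T1), $|S_i^*-\alpha_i|\le K/2+R+1/8$.
- For (T2), a new or corrected report is within $1/2$ of $S_i^*$. The tolerance for every other report has grown by $1$.
- For (T3), every tolerance has grown by $1$, from $0$ in the case of a new block. The only mean loss that changes grows by at most $\rho/\gamma\le1/8$.

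The child is therefore flagged with probability at most $1/8$. ∎

Now draw $k$ scenarios, indexed by $n$. A scenario is *live* for a history of phase $i$ if it passes (T1) for phases $1,\dots,i-1$. This depends on the path only through that history. A gate at depth $jR$ is *open* if at least one of the $k$ scenarios satisfies all of the following at the gate:

$$
\text{(T1)},\qquad|S_i-\lambda_i|\le2R\ \text{ for all finished phases } i,\qquad W_j\le2R\ \text{ if } j\ge1. \tag{3}
$$

Otherwise the gate is *closed*. The *candidates* at a gate are the strings whose coins accept in all $k$ scenarios.

Let $\mathcal G$ be the information consisting of all coins, the passwords of all open gates, and, for every history $u$, the vectors $b^u$ of the scenarios that are live for $u$.

**Lemma 5** The flags of the $k$ scenarios at all nodes are determined by $\mathcal G$. Given $\mathcal G$:

(a) The password of a closed gate is uniform on its candidates.

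(b) If $k'\ge1$ scenarios are live for $u$ and $\bar b$ is the average of their vectors $b^u$, then $\mu^u$ is normal with mean $k'\bar b/(k'+\rho^2)$ and covariance $\rho^2(k'+\rho^2)^{-1}I_T$.

*Proof.* Follow a path phase by phase. A scenario's vectors are in $\mathcal G$ up to and including the first phase in which it fails (T1), and from then on it flags every node. So these vectors determine whether a scenario passes all of (T1)–(T3), and which gates are open.

The only other information needed is the password at a node strictly inside a block. If the block's gate is open, the password is in $\mathcal G$. If it is closed, each scenario violates one condition in (3), and flags every node strictly inside the block for the following reason:

- A failure of (T1) persists.
- A report moves by at most $R$ within the block, so a distance above $2R$ stays above $R\ge1+e_i$.
- The tolerance for $W_j$ stays below $2R$.

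This proves the first claim.

The Gaussian variables are independent of the passwords and coins, and they alone decide which gates are open. The observed coins at a gate have the same likelihood under every candidate, and likelihood zero under every other string. This gives (a).

For (b), reveal the vectors in order of phase. The scenarios live for $u$ are determined by vectors already revealed. Hence the likelihood factors over histories, and the factor for $u$ is that of $k'$ independent $N(\mu^u,\rho^2I_T)$ observations. The usual normal posterior follows. ∎

Call a node *terminal* if it has $f\le3/8$ and no child with $f\le1/8$.

**Lemma 6** Let $k$ be large. Any procedure that sees all flags of $k$ scenarios returns a terminal node with probability at most $1/20$, averaged over the random instance.

*Proof.* Fix the procedure's own randomness. By Lemma 5, the returned node $x$ is a function of $\mathcal G$. We define five events that together have probability at least $0.99-o(1)$ as $k\to\infty$. We then show that $x$ is not terminal when they all occur.

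*$E_1$: every gate has at least 100 candidates.* The number of candidates other than the password is binomial, with mean $(2^R-1)2^{-k}\ge2^{3k-1}$. By Chernoff's bound, a given gate fails with probability at most $\exp(-2^{3k-4})$. There are $\exp(O(\Lambda\log\Lambda))$ gates, so $\Pr(E_1)\to1$.

*$E_2$: all mean scores lie in $[-\Lambda,\Lambda]$.* Over the random instance, each $S_i^*$ is $N(0,R/\gamma^2)$, and fails with probability at most $2e^{-\gamma^2RT^2/2}$. The number of complete sequences of signs and anchors is $(2^T(2\Lambda+1))^R\le2^{2RT}$, and each has $R$ scores. So $\Pr(E_2)\to1$.

*$E_3$: every path has fewer than $R/2$ degenerate phases.* Here a phase is *degenerate* if, summing over its levels,

$$
\sum_t|\mu_t|<7\gamma T\qquad\text{or}\qquad\rho\sum_t\max_{n\le k}|z_t^{(n)}|>\gamma T .
$$

The first inequality has probability at most $(e\,\mathrm E\,e^{-|\mu_1|/(7\gamma)})^T\le(16\gamma)^T=2^{-6T}$. Since $\mathrm E\exp(\max_n|z_t^{(n)}|)\le4k$, the second has probability at most $(4ke^{-\theta\sqrt R})^T\le2^{-6T}$. The phases of a fixed path are independent, so

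$$
\Pr(E_3^c)\le2^{2RT}\,2^R\,(2^{1-6T})^{R/2}\to0 .
$$

*$E_4$: for every finished phase $i$ on the path to $x$ that starts with $k'\ge1$ live scenarios,*

$$
\Bigl|S_i^*-\frac{k'}{k'+\rho^2}\,\bar S_i\Bigr|\le1, \tag{4}
$$

*where $\bar S_i$ is their average score.* Given $\mathcal G$, the path is fixed. By Lemma 5(b), the difference in (4) is then centered normal with variance at most $\theta^{-2}$. So $\Pr(E_4^c)\le2Re^{-\theta^2/2}\to0$.

*$E_5$: if the path to $x$ clears a closed gate, it uses a wrong password at the first such gate.* Lemma 5(a) gives $\Pr(E_1\setminus E_5)\le1/100$.

Suppose that all five events occur and that $x$ is terminal. By Lemma 4(a) and $E_5$, every gate cleared on the path to $x$ is open.

*Reports stay near their anchors.* Fix a finished phase $i$. Its $k$ scores $S_i^{(1)},\dots,S_i^{(k)}$ do not change after the phase ends. The report starts at $\alpha_i$ and moves by at most $R$ per block. By (3), at each cleared gate from depth $iT$ onward it is within $2R$ of one of these scores. So the interval it sweeps out during finished blocks is covered by $k$ intervals of length $6R$. Allowing for one more correction, we obtain at $x$

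$$
|\lambda_i-\alpha_i|\le6kR+R\le K/2 . \tag{5}
$$

By $E_2$ and Lemma 4(b), the terminal node $x$ must be a leaf.

*A leaf is impossible.* At most $k$ phases on the path end with a live scenario failing (T1), and fewer than $2k$ are degenerate. Since $R=4k$, some phase $i\le R-1$ is of neither kind.

Each block of phase $i$ ends at a cleared, hence open, gate. By (3), for each such block some scenario has $\sum(a_tb_t)^-\le2\gamma R$ over the block. We have $(a_t\mu_t)^-\le(a_tb_t)^-+\rho|z_t|$, and the phase is not degenerate. So $\sum(a_t\mu_t)^-\le3\gamma T$ over the phase, and

$$
\sum_ta_t\mu_t=\sum_t|\mu_t|-2\sum_t(a_t\mu_t)^-\ge\gamma T .
$$

By (2),

$$
S_i^*\ge\frac{\gamma\sqrt T}{\theta\rho}>\frac{8Kk}{\rho^2}. \tag{6}
$$

The gate at the end of phase $i$ is open, so $k'\ge1$. All $k'$ live scenarios pass (T1) for this phase, so $|\bar S_i-\alpha_i|\le K$. Lemma 4(a) and (5) give $|S_i^*-\alpha_i|\le K$. Hence $|\bar S_i-S_i^*|\le2K$. Combining this with (4) gives

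$$
\frac{\rho^2}{k'+\rho^2}\,\bar S_i\le2K+1,
\qquad\text{so}\qquad
S_i^*\le\frac{(2K+1)(k+1)}{\rho^2}+2K\le\frac{8Kk}{\rho^2}.
$$

This contradicts (6). ∎

It remains to place the tree in a lattice and scale the noise.

**Theorem 3** There are absolute constants $c_0>0$ and $L_0$ with the following property. Let $L\ge L_0$ and $0<\epsilon\le\sigma/4$. Then there are integers $\Lambda\le L/2$ and $d\le L^2$ such that, for

$$
\mathbb X=\Bigl\{x\in\{0,1\}^d:\sum_jx_j\le\Lambda\Bigr\},\qquad G(x,\xi)=-2\epsilon\sum_jx_j,\qquad x_0=0,
$$

with neighbors differing in one coordinate, the following holds. For every procedure with

$$
m\le c_0\,\frac{\sigma^2}{\epsilon^2}\,\frac{L^{1/8}}{(\log L)^{1/4}}
$$

scenarios, there is a single stochastic constraint, satisfying Assumptions 1 and 2, for which the procedure returns an $\epsilon$-local solution with probability at most $1/10$.

*Proof.* Take the largest $k$ for which the tree has depth $\Lambda\le L/2$. Then $k=\Omega(L^{1/8}/(\log L)^{1/4})$. Use one coordinate for each pair of a level and an edge label, so that $d=O(\Lambda R^2)\le L^2$. Identify a node with the indicator vector of the labels on its path. Its children are then neighbors whose objective value is lower by $2\epsilon$.

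Let $F(x)$ be the flag indicator of a scenario, with $F=1$ at points that are not nodes. Add to the scenario an independent Bernoulli variable $I$ with mean $\eta=16\epsilon^2/\sigma^2$, and set

$$
H(x,\xi)=4\epsilon\Bigl(\frac{I\,F(x)}\eta-\frac18\Bigr),\qquad\text{so that}\qquad h(x)=4\epsilon\Bigl(f(x)-\frac18\Bigr).
$$

This is the chance constraint $\Pr\{IF(x)=1\}\le\eta/8$. A point is feasible exactly when $f\le1/8$, and has $h\le\epsilon$ exactly when $f\le3/8$. So every $\epsilon$-local solution is a terminal node.

The root is never flagged and $g$ has range $2\epsilon\Lambda\le L\epsilon$, so Assumption 2 holds. For Assumption 1, put $A=4\epsilon/\eta$. If $|t|\le\epsilon/\sigma^2$, then $|tA|\le1/4$, and

$$
\log\mathrm E\,e^{t(H-h)}\le\eta\,(e^{tA}-1-tA)\le\eta A^2t^2=\sigma^2t^2 .
$$

Choose $c_0$ so that $m\le k/(20\eta)$. By Markov's inequality, more than $k$ scenarios have $I=1$ with probability at most $1/20$. Scenarios with $I=0$ have constant output. Outside that event, the procedure can therefore be simulated from the flags of $k$ scenarios. By Lemma 6, its success probability averaged over instances is at most $1/10$. It is then at most $1/10$ for some instance. ∎

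**Remark 2** Nearly binding points are essential to Theorem 3. Suppose the objective is noiseless, as it is there, and no point has $0<h(x)\le\epsilon$. Consider a deterministic descent that accepts only improvements larger than $\epsilon$ and relaxes the sampled constraint by $\epsilon/2$. With exact values it inspects a fixed set of at most $(L+1)D$ points. By (1) and a union bound, $O(\sigma^2\epsilon^{-2}\log(LD))$ scenarios reproduce that run with probability $3/4$.

## 4 CONCLUDING REMARKS

Stochastic constraints are easy to add to a sample-path algorithm, but they change how many scenarios a local solution can require. Take $\sigma=1$, an objective with range $1$, and neighborhoods of size at most $\epsilon^{-2}$. Under Assumption 1 and up to logarithms, $\epsilon^{-2}$ scenarios suffice when the feasible region is known. With one stochastic constraint and a feasible start, the worst-case requirement lies between $\epsilon^{-17/8}$ and $\epsilon^{-7/3}$. No choice of relaxation removes the difference.

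Three questions remain. First, we have not determined the exponent of $L$, which lies between $1/8$ and $1/3$. Second, the factor $\sigma^2/\epsilon^2$ in Theorem 3 uses rare outputs of size about $\sigma^2/\epsilon$. For a fixed ratio $\epsilon/\sigma$ these are bounded by a constant times $\sigma$, but we do not know whether the same product lower bound holds for sub-Gaussian outputs as $\epsilon/\sigma\to0$. Third, Theorem 2 with $R=1$ attains order $\sqrt L$ with polynomially many evaluations, and we do not know whether order $L^{1/3}$ can be attained at polynomial cost.
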